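\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}

\newcommand{\Chain}{\textsf{ChainGreedy}\xspace}
\newcommand{\Hole}{\textsf{HoleSampling}\xspace}
\newcommand{\OPT}{\textsf{OPT}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Dependency-Aware Online Caching:\\
The Exact Randomized Ratio, and a Fourth-Root Bound with Bypassing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online caching in which a directed acyclic graph prescribes, for
each item, other items that must be cached whenever it is. Let $k$ be the
cache size and $\ell$ the width of the graph, that is, the largest number of
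items none of which can reach another. For unit costs and an oblivious
adversary, Dallot, Jafari Fesharaki, Pacut and Schmid gave randomized
algorithms with competitive ratio $2H_{\min\{k,\ell\}}$ without bypassing and
$6\sqrt{kH_{\min\{k,\ell\}}}$ with bypassing. We improve both bounds in the
same model.

First, without bypassing, we give an $H_{\min\{k,\ell-1\}}$-competitive
algorithm for every graph of width $\ell\ge2$. This is exactly optimal: for
every $k$ and every $\ell\ge 2$, some graph of width $\ell$ admits no smaller
ratio.

Second, with bypassing, we achieve the ratio
$O\big(\min\{k^{1/4},\ell^{1/2}\}\sqrt{H_{\min\{k,\ell\}}}\big)$. This halves
the exponent of $k$, and it gives the bound $O(\sqrt{\ell\log\ell})$ for every
cache size. Our guarantees concern competitiveness only; we do not claim
polynomial running times.
\end{abstract}

\section{Introduction}

In many caches, an item is useful only together with certain other items.
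Dallot et al.~\cite{DJPS} model this by a directed acyclic graph: a cache that
holds an item must also hold everything reachable from it. An online algorithm
sees requests one at a time and pays for each fetch. Its cost is compared with
that of an optimal algorithm that knows all requests in advance.

Their work leaves two gaps. When every request must be served from the cache,
their algorithm \textsf{Bucketing} is about a factor of two away from the
lower bound. For classic caching this factor can be removed, and it is natural
to ask whether dependencies make it necessary. When a request may instead be
\emph{bypassed} at unit cost, their ratio is $O(\sqrt{k\log k})$ for a cache of
size $k$, far above the logarithmic ratio of classic caching. We close the
first gap, and we lower the second bound to $O(k^{1/4}\sqrt{\log k})$.

\subsection{Motivation: Packet Classification}

A router with little fast memory keeps only some of its forwarding rules. If
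it keeps a rule, it must also keep the overlapping rules of higher priority,
since otherwise it would handle some packets incorrectly~\cite{CacheFlow}. A
packet that matches no cached rule can be sent to a controller, which is a
bypass. Prefix rules on one field give a tree of dependencies~\cite{Tree},
while rules on several fields give more general acyclic graphs. Our algorithms
work for all such graphs.

\subsection{Related Work}

For classic caching, the optimal deterministic ratio is $k$~\cite{ST}. Fiat et
al.~\cite{Fiat} proved that random marking is $2H_k$-competitive, where
$H_k=1+\frac12+\dots+\frac1k$. They also proved that no randomized algorithm
has ratio below $H_k$, even on $k+1$ pages. The ratio $H_k$ is attained by the
algorithms of McGeoch and Sleator~\cite{MS}, Achlioptas, Chrobak and
Noga~\cite{ACN}, and Brodal, Moruz and Negoescu~\cite{BMN}. The last two use
the description of work functions by Koutsoupias and Papadimitriou~\cite{KP}.

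Bienkowski et al.~\cite{Tree} introduced caching with tree dependencies and
bypassing, and gave a deterministic algorithm whose ratio is $O(k)$ times the
height of the tree. The closest work to ours is that of Dallot et
al.~\cite{DJPS}. To our knowledge, their two randomized bounds are the best
published ones for general graphs.

Tree dependencies without bypassing also occur in prefix caches of language
models. There, Wu, Silwal and Zhang~\cite{WSZ} give a marking algorithm with
logarithmic ratio, and Zhang~\cite{Zhang} shows that with unit costs the
dependencies do not change the offline optimum. Lemma~\ref{lem:closure} below
is an online counterpart of the latter fact for general graphs. Non-linear
paging~\cite{DN} can express our capacity constraint, but it charges fetches
differently and has no bypassing.

\subsection{Contributions}

Let $\ell\ge2$ be the width of the dependency graph. All results are for unit
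costs and an oblivious adversary.

Without bypassing, our algorithm \Chain is $H_{\min\{k,\ell-1\}}$-competitive
(Theorem~\ref{thm:exact}). No smaller ratio holds for all graphs of width
$\ell$ (Theorem~\ref{thm:lower}). Like the algorithms of~\cite{ACN,BMN}, \Chain
uses random priorities to choose among the caches that the optimum might hold.
We assign the priorities to the chains of a Dilworth partition, describe the
possible caches by a polymatroid, and analyze the algorithm with an integral
potential.

With bypassing, our algorithm \Hole has ratio
\[
O\Big(\min\{k^{1/4},\ell^{1/2}\}\cdot\sqrt{H_{\min\{k,\ell\}}}\Big)
\]
(Theorem~\ref{thm:bypass}). It draws the whole set of items to evict from a
distribution that trades past cost against entropy, in the spirit of learning
algorithms for task systems~\cite{BB}. The main idea is to measure only the
entropy of \emph{a few random elements} of the evicted set. This entropy is
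small, so the distribution needs few updates. We show that it still carries
enough information to keep a large part of the evicted set cheap between
updates. We do not claim that this second bound is tight.

\section{Organization}

Section~\ref{sec:prelim} defines the problem and shows that an algorithm need
not keep its cache closed under dependencies. Section~\ref{sec:without}
determines the ratio without bypassing. Section~\ref{sec:with}, which can be
read independently of Section~\ref{sec:without}, treats bypassing.
Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

We use the model of~\cite{DJPS}. A directed acyclic graph on a finite set
$\mathcal U$ of items is known in advance. Let $T(v)$ consist of $v$ and all
items reachable from $v$; we assume $|T(v)|\le k$. A set is \emph{closed} if it
contains $T(v)$ whenever it contains $v$. The cache must always be a closed set
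of at most $k$ items. A fetch costs $1$ and an eviction is free.

When $v$ is requested, the algorithm may change its cache. Without bypassing,
$v$ must then be cached. With bypassing, the algorithm pays $1$ if it is not.
Allowing fetches outside $T(v)$ is only a convenience, because a fetch can be
postponed until a request served from the cache needs it.

We assume $|\mathcal U|>k$, as otherwise all items fit. The online algorithm
and the offline optimum start from the same cache of exactly $k$ items. We
write \OPT both for the optimum and for its cost. Our upper bounds then need no
additive constant. Any other initial cache adds a constant that does not depend
on the requests.

\subsection{Notation}

We write $u\preceq v$ if $u\in T(v)$. The words minimal, maximal, lowest and
highest refer to this partial order. The \emph{width} $\ell$ is the size of a
largest antichain; it is the parameter $\ell$ of~\cite{DJPS}. A chain has at
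most $k$ items, so $\ell\ge2$. By Dilworth's theorem~\cite{Dilworth},
$\mathcal U$ can be partitioned into $\ell$ chains. We fix such a partition
$C_1,\dots,C_\ell$. A closed set meets each chain in a set of lowest items of
that chain.

We write $[\ell]=\{1,\dots,\ell\}$, $S+c=S\cup\{c\}$, $S-c=S\setminus\{c\}$ and
$a^+=\max\{a,0\}$. For a vector $z$, let $z(S)=\sum_{c\in S}z_c$.

\subsection{Relaxed Algorithms}

A \emph{relaxed} algorithm may hold any set $R$ of at most $k$ items. It can
serve $v$ from its cache only if $T(v)\subseteq R$. Both of our algorithms are
described in this form.

\begin{lemma}\label{lem:closure}
With or without bypassing, every relaxed online algorithm can be simulated
online, at no greater cost, by an algorithm whose cache is always closed.
\end{lemma}

\begin{proof}
We maintain a closed cache $K$ and a bijection $\varphi\colon R\to K$ with
$\varphi(a)\preceq a$ for all $a$. Initially $\varphi$ is the identity. We
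process the changes of $R$ one at a time, evictions first.

Suppose that $a$ is evicted from $R$, and let $u=\varphi(a)$. Choose a maximal
item $b$ of $K$ with $u\preceq b$, and evict $b$. If $b\ne u$, map the former
preimage of $b$ to $u$.

Suppose that an item is fetched into $R$. It is then the only unmatched item of
$R$. While the unmatched item $a$ lies in $K$, set $\varphi(a)=a$ and let the
former preimage of $a$ become unmatched. The unmatched item strictly increases
in $\preceq$, so eventually $a\notin K$. Now fetch a minimal item $u$ of
$T(a)\setminus K$ and set $\varphi(a)=u$.

Both operations preserve the invariant, and each fetch into $R$ causes one
fetch into $K$. If $T(v)\subseteq R$, then $\varphi$ maps the finite set $T(v)$
injectively into itself. Hence $T(v)=\varphi(T(v))\subseteq K$, and the
simulation can also serve $v$ from its cache.
\end{proof}

\section{Dependency-Aware Caching without Bypassing}\label{sec:without}

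Throughout this section, let $s=\min\{k,\ell-1\}$.

\subsection{The Randomized Algorithm \Chain}

The algorithm divides its $k$ slots among the chains. Given a nonnegative
integer vector $z$ with $z([\ell])=k$, its relaxed cache holds the lowest $z_c$
items of each chain $C_c$, or all of $C_c$ if $z_c>|C_c|$. Moving one slot to
another chain causes at most one fetch. A request $v$ can be served if
$z_c\ge|T(v)\cap C_c|$ for all $c$.

\begin{definition}
A \emph{rank function} is a monotone submodular function
$r\colon2^{[\ell]}\to\mathbb Z$ with $r(\emptyset)=0$ and $r([\ell])=k$. The
\emph{guarantee} of chain $c$ is $g_c=k-r([\ell]-c)$.
\end{definition}

\Chain maintains a rank function $r$ that depends only on the requests.
Initially, $r(S)$ is the number of cached items in the chains indexed by $S$.
The algorithm draws one uniformly random order of $[\ell]$ at the start. It
always uses the greedy vector~\cite{Edmonds}
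\[
z_c=r(P_c+c)-r(P_c),
\]
where $P_c$ is the set of predecessors of $c$ in that order. The entries sum to
$k$, and $z_c\ge g_c\ge0$ by submodularity and monotonicity.

On a request $v$, the algorithm repeats the following step as long as some
chain $c$ has $g_c<|T(v)\cap C_c|$. It takes the smallest such $c$, sets
$h=g_c$, and replaces $r$ by the function $r'$ defined as follows for all
$S\subseteq[\ell]-c$.
\begin{itemize}
\item If $r(\{c\})>h$, the step is \emph{stale}, and
\[
r'(S)=\min\{r(S),\,r(S+c)-h-1\},\qquad r'(S+c)=r(S+c).
\]
\item If $r(\{c\})=h$, the step is \emph{clean}, and
\[
r'(S)=\min\{r(S),\,k-h-1\},\qquad r'(S+c)=r'(S)+h+1.
\]
\end{itemize}
When the loop ends, $v$ can be served. Lemma~\ref{lem:clean} shows that it does
end. Note that $h+1\le k$. Note also that before a clean step, submodularity
gives
\begin{equation}\label{eq:sep}
r(S+c)=r(S)+h\qquad\text{for all }S\subseteq[\ell]-c.
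\end{equation}

\begin{lemma}\label{lem:rank}
Each step produces a rank function. At most $k$ stale steps occur in a row.
\end{lemma}

\begin{proof}
In a clean step, $r'$ is a truncation of a monotone submodular function on
$[\ell]-c$, plus a nonnegative modular term. It is therefore monotone and
submodular. Also $r'(\emptyset)=0$ and $r'([\ell])=k$.

In a stale step, consider the submodular function
$\psi(S)=r(S)-(h+1)\one[c\in S]$. Then
\[
r'(S)-(h+1)\one[c\in S]=\min\{\psi(S'):S\subseteq S'\subseteq S+c\}.
\]
If $S_1'$ and $S_2'$ attain this minimum for $S_1$ and $S_2$, their union and
intersection are admissible for $S_1\cup S_2$ and $S_1\cap S_2$. Hence $r'$ is
submodular. We have $r'(\emptyset)=0$ because $r(\{c\})\ge h+1$, and
$r'([\ell])=k$. The guarantee of $c$ becomes $h+1$ and the other guarantees do
not change. All guarantees are thus nonnegative, which together with
submodularity implies monotonicity.

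Each stale step increases $\sum_c g_c$ by one, and this sum lies between $0$
and $z([\ell])=k$.
\end{proof}

\subsection{Proof of the Competitiveness of \Chain}

\subsubsection{Upper Bound for the Algorithm}

Let $X_p$ contain each element of $[\ell]$ independently with probability $p$.
Define
\[
\Phi(r)=\int_0^1\frac{\E[r(X_p)]-pk}{1-p}\,dp .
\]
The numerator is a polynomial that vanishes at $p=1$, so $\Phi$ is finite. Any
fixed greedy vector satisfies $z(S)\le r(S)$ by submodularity, and
$\E[z(X_p)]=pk$. Hence $\Phi\ge0$. Initially $r$ is modular, so $\Phi=0$.

\begin{lemma}\label{lem:amortized}
The expected number of slots moved in a step, plus $\Phi(r')-\Phi(r)$, is $0$
for a stale step and at most $H_s$ for a clean step.
\end{lemma}

\begin{proof}
\emph{Stale step.} The value $r(S)$ drops by one if $c\notin S$ and
$r(S+c)-r(S)=h$. Otherwise it does not change. Consider the prefixes $S$ of the
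random order from $\emptyset$ up to $P_c$. Along them, $r(S+c)-r(S)$ is
nonincreasing, starts above $h$, and ends at $z_c$. If $z_c>h$, no prefix
changes its value and no slot moves. If $z_c=h$, the prefixes whose values drop
form an interval that ends at $P_c$ and excludes $\emptyset$. Then exactly one
slot moves, from an earlier chain to $c$.

Let $q(p)=\Prob[r(X_p+c)-r(X_p-c)=h]$. Generate the random order by independent
uniform labels in $[0,1]$. Given that $c$ has label $p$, the set $P_c$ is
distributed as $X_p-c$. So the expected number of moved slots is
$\int_0^1q(p)\,dp$. On the other hand, $\E[r(X_p)]$ drops by $(1-p)q(p)$, so
$\Phi$ drops by the same integral.

\emph{Clean step.} By \eqref{eq:sep}, $z_c$ grows from $h$ to $h+1$. Truncation
does not increase any other entry. So exactly one slot moves. Moreover, for
every $X\subseteq[\ell]$,
\[
r'(X)-r(X)=\one[c\in X]-\one[r(X-c)=k-h].
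\]
Take an inclusion-minimal $S_0\subseteq[\ell]-c$ with $r(S_0)=k-h$. Removing
any element lowers its rank, so submodularity gives $|S_0|\le k-h$. Thus
$|S_0|\le s$, and $\Prob[r(X_p-c)=k-h]\ge p^s$. It follows that
\[
\Phi(r')-\Phi(r)\le\int_0^1\frac{p-p^s}{1-p}\,dp
=\sum_{i=1}^{s-1}\frac1{i+1}=H_s-1.\qedhere
\]
\end{proof}

\subsubsection{A Lower Bound for the Offline Optimum}

\begin{lemma}\label{lem:clean}
On any finite request sequence there are at most \OPT clean steps. In
particular, the loop of \Chain ends on every request.
\end{lemma}

\begin{proof}
Let $y_c$ be the number of items of $C_c$ in the cache of \OPT, and let
\[
D=\max_{S\subseteq[\ell]}\big(y(S)-r(S)\big).
\]
Always $D\ge0$, and initially $D=0$. A fetch of \OPT raises $D$ by at most one,
and an eviction does not raise it. On each request we let \OPT act first, so
that $y_c\ge|T(v)\cap C_c|\ge h+1$ in every step.

In a stale step only sets $S\not\ni c$ change their rank. For those,
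\[
y(S)-r'(S)\le\max\{y(S)-r(S),\ y(S+c)-r(S+c)\}\le D .
\]
So $D$ does not increase. Before a clean step, $D\ge y_c-r(\{c\})\ge1$. For
$S\not\ni c$, equation~\eqref{eq:sep} gives
\[
y(S)-r'(S)\le y(S+c)-r'(S+c)
=\max\{y(S+c)-r(S+c)-1,\ y(S+c)-k\}\le D-1 .
\]
So each clean step lowers $D$ by at least one, which proves the bound.
Termination follows from Lemma~\ref{lem:rank}.
\end{proof}

\subsubsection{Bounding the Competitive Ratio}

\begin{theorem}\label{thm:exact}
Without bypassing, on every dependency graph of width $\ell\ge2$, \Chain is
$H_{\min\{k,\ell-1\}}$-competitive against the oblivious adversary.
\end{theorem}

\begin{proof}
Sum Lemma~\ref{lem:amortized} over all steps. The potential starts at $0$ and
stays nonnegative, so by Lemma~\ref{lem:clean} the expected number of moved
slots is at most $H_s\cdot\OPT$. Lemma~\ref{lem:closure} makes the cache closed
at no extra cost.
\end{proof}

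\subsection{A Matching Lower Bound}

The lower bound embeds classic caching with the help of a long chain, as
in~\cite{DJPS}. That paper states the bound as $H_{\min\{k,\ell\}}$. For
$\ell\le k$, Theorem~\ref{thm:exact} shows that this index is too large by one.
(The argument there takes the cover time of the complete graph on $\ell$
vertices to be at least $\ell H_\ell$, whereas it is $(\ell-1)H_{\ell-1}$.) We
therefore include a proof.

\begin{theorem}\label{thm:lower}
For all $k\ge1$ and $\ell\ge2$, there is a dependency graph of width $\ell$ on
which no randomized algorithm without bypassing has ratio below
$H_{\min\{k,\ell-1\}}$.
\end{theorem}

\begin{proof}
If $\ell>k$, take $\ell$ items and no edges, and apply the bound $H_k$
of~\cite{Fiat}. Otherwise, take a chain of $k+1-\ell$ items and $\ell$ pairwise
incomparable items above its highest item. Request only these $\ell$ items. A
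feasible cache holds at most $\ell-1$ of them. By keeping the chain, \OPT can
hold any $\ell-1$ of them. So an algorithm for this graph yields an algorithm
with the same ratio for classic caching with $\ell$ pages and $\ell-1$ slots.
By~\cite{Fiat}, that ratio is at least $H_{\ell-1}$.
\end{proof}

\section{Dependency-Aware Caching with Bypassing}\label{sec:with}

Throughout this section, let
\[
L=H_{\min\{k,\ell\}},\qquad
j=\Big\lceil\min\{k^{1/4},\ell^{1/2}\}/\sqrt L\,\Big\rceil,\qquad
\varepsilon=\tfrac1{50}.
\]
Note that $L\ge1$ and $L\ge\ln\min\{k,\ell\}$. We prove the ratio $O(jL)$.

\begin{definition}
A request $v$ \emph{touches} a set $S$ if $T(v)\cap S\ne\emptyset$. A
\emph{cap} of a closed set $V$ is a set $Q\subseteq V$ such that $V\setminus Q$
is closed.
\end{definition}

A union of caps is a cap. A cap contains caps of every smaller size, obtained
by repeatedly deleting a minimal item.

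\subsection{The Randomized Algorithm \Hole}

\subsubsection{Presentation of the Algorithm}

The algorithm keeps a closed \emph{working set} $W$, which may have more than
$k$ items, and a \emph{hole} $A\subseteq W$. Its relaxed cache is
$W\setminus A$, updated once the processing of a request is complete. Initially
$W$ is the initial cache and $A=\emptyset$.

\paragraph{Phases and stages.}
If the requested item $v$ is not in $W$, the algorithm bypasses the request and
inserts one minimal item of $T(v)\setminus W$ into $W$. This one-item rule is
borrowed from~\cite{DJPS}. If $v\in W$, the request is bypassed when it touches
$A$, and is served from the cache otherwise.

Items leave $W$ only in \emph{cleanups}, which restore $|W|\le k$ and divide
time into \emph{phases}. While $|W|\le k$, the hole is empty. Whenever an
insertion makes $m=|W|-k$ a power of two, the running stage, if any, ends and a
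\emph{stage of size $m$} begins. The stages of a phase thus have sizes
$1,2,4,\dots$, and $k+m\le|W|<k+2m$ during a stage of size $m$. A hole of at
least $2m$ items therefore suffices.

Fix a stage of size $m$. Let $V$ be the working set at its start, and let
$M=8m$. A \emph{candidate} is a cap of $V$ with exactly $M$ items. The
\emph{stage requests} are the requests that arrive during the stage and ask for
an item already in $W$. We number them $1,2,\dots$. Let $f_t(S)$ be the number
of the first $t$ stage requests that touch $S$. The function $f_t$ is monotone
and subadditive. Let $N_t$ be the set of items outside $V$ that these $t$
requests ask for. Since $N_t\subseteq W\setminus V$, we have $|N_t|<m$.

The stage is \emph{small} if
\begin{equation}\label{eq:small}
M\le j^3L\qquad\text{or}\qquad \ell\le j^2L ,
\end{equation}
and \emph{large} otherwise. A large stage, and a stage without candidates, ends
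at once with a cleanup. Every other stage proceeds in rounds.

\paragraph{Rounds.}
Let $\mu$ be a distribution on candidates. Draw $Q\sim\mu$, and then draw $j$
independent uniform items of $Q$. Let $\mu^{(j)}$ be the law of the resulting
tuple in $V^j$. For an item $v$, let
$x_v(\mu)=\Prob_{Q\sim\mu}[T(v)\cap Q\ne\emptyset]$. With $\eta(a)=-a\ln a$ and
$\eta(0)=0$, define
\begin{equation}\label{eq:F}
\begin{split}
F_t(\mu)={}&\sum_{y\in V^j}\eta\big(\mu^{(j)}(y)\big)-j\ln M\\
&+\frac jM\Big(\sum_{v\in V\cup N_t}\eta\big(x_v(\mu)\big)-|N_t|\Big)
-\frac{jL}M\,\E_{Q\sim\mu}[f_t(Q)] .
\end{split}
\end{equation}
Let $F_t^*=\max_\mu F_t(\mu)$; the maximum exists by compactness.

The first round starts at time $0$. A round that starts at time $s$ fixes a
maximizer $\mu$ of $F_s$. It ends with the first stage request $t>s$ for which
$F_t^*<F_s^*-\varepsilon$. If then $F_t^*\le-3jL$, the stage ends with a
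cleanup. Otherwise the next round starts at time $t$. A round is also cut short
when a new stage begins.

\paragraph{Trials.}
A round consists of one or more \emph{trials}. A trial draws a fresh candidate
$Q\sim\mu$, sets $A=Q$, and gives every item of $Q$ a counter equal to zero.
When a stage request $v$ touches $A$, the counter of one item of $T(v)\cap A$
increases by one. An item leaves $A$ when its counter reaches $8$. If this
makes $|A|<2m$ and the round has not ended, a new trial begins.

\paragraph{Cleanups.}
A cleanup selects a cap $B$ of $V$. In a large stage, $B=V$. In a small stage
that has seen $t$ stage requests, $B$ is an inclusion-maximal cap with
\begin{equation}\label{eq:B}
f_t(B)\le|B|<M .
\end{equation}
Such a cap exists because the empty set satisfies \eqref{eq:B}. The algorithm
sets $A=\emptyset$ and $W=V\setminus B$. It then removes maximal items from $W$
until $|W|\le k$.

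\medskip
All ties are broken deterministically. Hence the working set, the phases, the
stages, the rounds and their distributions $\mu$ depend only on the requests.
Only the trials are random.

\subsubsection{Upper Bound on the Cost of \Hole}

The next three lemmas concern a small stage that has candidates. The first
bounds the number of rounds and says what a cleanup certifies.

\begin{lemma}\label{lem:range}
The stage has at most $250jL+1$ rounds. If $F_t^*\le-3jL$, then $f_t(Q)\ge2M$
for every candidate $Q$.
\end{lemma}

\begin{proof}
Let $n$ be the number of items that belong to some candidate. Then
$n\le k+m\le kM$. Also $n\le\ell M$, because a candidate uses only the $M$
highest items of each chain $V\cap C_c$. Hence $\ln(n/M)\le L$.

The first sum in \eqref{eq:F} is the entropy of a distribution on at most $n^j$
tuples, so the first line is at most $jL$. For $v\in V$ and a cap $Q$, we have
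$T(v)\cap Q\ne\emptyset$ exactly when $v\in Q$. Thus $\sum_{v\in V}x_v(\mu)=M$,
and concavity gives $\sum_{v\in V}\eta(x_v(\mu))\le M\ln(n/M)\le ML$. Therefore
$F_0^*\le2jL$. Each round but the last lowers $F^*$ by more than $\varepsilon$
and leaves it above $-3jL$. This proves the first claim.

For the second, evaluate $F_t$ at the distribution concentrated on $Q$:
\[
F_t^*\ge-\frac jM|N_t|-\frac{jL}Mf_t(Q)\ge-jL\Big(1+\frac{f_t(Q)}M\Big).\qedhere
\]
\end{proof}

The second lemma shows that the maximizer changes little while the maximum
changes little. It is a form of the Pythagorean inequality for entropy
maximizers~\cite{Csiszar}. We write $\KL$ for relative entropy with natural
logarithms.

\begin{lemma}\label{lem:gap}
Let $s\le t$, let $\mu$ maximize $F_s$, and let $f=f_t-f_s$. For every
distribution $\nu$ on candidates,
\[
F_s(\mu)-F_t(\nu)\ \ge\ \KL\big(\nu^{(j)}\,\|\,\mu^{(j)}\big)
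+\frac jM\sum_{v\in V\cup N_t}\Big(\frac{x_v(\mu)}2-x_v(\nu)\Big)^+
+\frac{jL}M\,\E_{Q\sim\nu}[f(Q)] .
\]
\end{lemma}

\begin{proof}
The function $F_s$ is an affine function plus a sum of terms $w\,\eta(\lambda)$,
where $w>0$ and $\lambda$ is a nonnegative linear function of the distribution.
For such a term, write $a=\lambda(\mu)$ and $b=\lambda(\nu)$.

The one-sided derivative of $F_s$ at $\mu$ in the direction $\nu-\mu$ is at most
$0$. In particular, no term has $a=0<b$, since the derivative would then be
$+\infty$. Terms with $a=b=0$ contribute nothing. For $a>0$,
\[
\eta(a)+\eta'(a)(b-a)-\eta(b)=b\ln(b/a)-b+a=:\beta(b,a).
\]
Set $\beta(0,0)=0$. Summing over the terms and using the sign of the derivative
gives
\[
F_s(\mu)-F_s(\nu)\ge\KL\big(\nu^{(j)}\,\|\,\mu^{(j)}\big)
+\frac jM\sum_{v\in V\cup N_s}\beta\big(x_v(\nu),x_v(\mu)\big).
\]
We claim that $\beta(b,a)\ge(a/2-b)^+$. This is clear for $b=0$. For $b>0$,
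concavity gives $\beta\ge0$, and $\ln(2b/a)\ge1-a/(2b)$ gives
$\beta\ge a/2-b\ln2$.

It remains to add the identity
\[
F_s(\nu)-F_t(\nu)=\frac jM\sum_{v\in N_t\setminus N_s}\big(1-\eta(x_v(\nu))\big)
+\frac{jL}M\,\E_{Q\sim\nu}[f(Q)]
\]
and to note that $1-\eta(x_v(\nu))\ge1-1/e\ge x_v(\mu)/2$.
\end{proof}

The third lemma is the key step. A candidate drawn at the start of a round is
likely to contain a large set that few requests of the round touch.

\begin{lemma}\label{lem:key}
Let $s\le t$, let $\mu$ maximize $F_s$, and let $f=f_t-f_s$. Suppose that
$F_t^*\ge F_s^*-\varepsilon$. Then with probability at least $1/2$, a candidate
$Q\sim\mu$ contains a set $S$ with $|S|\ge M/2$ and $f(S)\le2M$.
\end{lemma}

\begin{proof}
In this proof, a request means one of the stage requests $s+1,\dots,t$. Let
$\nu$ maximize $F_t$. The three terms in Lemma~\ref{lem:gap} are nonnegative, so
\begin{equation}\label{eq:three}
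\KL\big(\nu^{(j)}\|\mu^{(j)}\big)\le\varepsilon,\qquad
\sum_{v\in V\cup N_t}\Big(\frac{x_v(\mu)}2-x_v(\nu)\Big)^+\le\frac{\varepsilon M}j,
\qquad \E_{Q\sim\nu}[f(Q)]\le\frac{\varepsilon M}{jL}.
\end{equation}
Let $\theta=M/(j^2L)$. For a tuple $(y_1,\dots,y_j)$, write
$Y=\{y_1,\dots,y_{j-1}\}$. Call the tuple \emph{good} if
\[
f(Y)\le M\qquad\text{and}\qquad f(Y+y_j)-f(Y)\le\theta ,
\]
and \emph{bad} otherwise.

\emph{Most tuples are good.} Draw $Q\sim\nu$ and a tuple from $Q$. Then
$\E[f(Y)]\le\E[f(Q)]\le\varepsilon M$. The difference $f(Y+y_j)-f(Y)$ counts the
requests $v$ for which $j$ is the only index $i$ with $y_i\in T(v)$. The
corresponding counts for the indices $1,\dots,j$ have equal expectations, and
they sum to at most $f(Q)$. So the expected difference is at most
$\E[f(Q)]/j\le\varepsilon\theta$. By Markov's inequality, the tuple is bad with
probability at most $2\varepsilon$.

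By Pinsker's inequality, the total variation distance between $\nu^{(j)}$ and
$\mu^{(j)}$ is at most $\sqrt{\varepsilon/2}=0.1$. Hence a tuple drawn from
$\mu^{(j)}$ is bad with probability at most $0.14$.

\emph{The set $S$.} Now draw $Q\sim\mu$. By Markov's inequality, with probability
at least $0.72$, at least half of the tuples in $Q^j$ are good. For such a $Q$,
averaging gives $y_1,\dots,y_{j-1}\in Q$ for which
\[
S=\{u\in Q:(y_1,\dots,y_{j-1},u)\text{ is good}\}
\]
has at least $M/2$ items. Call a request \emph{residual} if it touches $S$ but
not $Y$. Since $f(Y)\le M$, it suffices to show that there are at most $M$
residual requests. The definition of $S$ gives:
\begin{equation}\label{eq:res}
\text{for each $u\in S$, at most $\theta$ residual requests touch $\{u\}$.}
\end{equation}
We distinguish the two cases of \eqref{eq:small}.

\emph{Case $\ell\le j^2L$.} Consider a chain that receives a residual request.
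Let $v$ be its lowest item that does, and pick $u\in T(v)\cap S$. Every residual
request to this chain touches $\{u\}$. By \eqref{eq:res}, the number of residual
requests over all chains is at most $\ell\theta\le M$.

\emph{Case $M\le j^3L$.} Here $\theta\le j$. Let $n_v$ be the number of requests
to $v$; it is zero outside $V\cup N_t$. If one request to $v$ is residual, then
all of them are, and \eqref{eq:res} gives $n_v\le j$. So the number of residual
requests is at most
\[
g(Q)=\sum_{v:\,n_v\le j}n_v\,\one[T(v)\cap Q\ne\emptyset].
\]
We have $\sum_v n_vx_v(\nu)=\E_{Q\sim\nu}[f(Q)]$. Hence \eqref{eq:three} yields
\[
\E_{Q\sim\mu}[g(Q)]=\sum_{v:\,n_v\le j}n_vx_v(\mu)
\le2\sum_vn_vx_v(\nu)+2j\sum_{v\in V\cup N_t}\Big(\frac{x_v(\mu)}2-x_v(\nu)\Big)^+
\le4\varepsilon M .
\]
So $g(Q)>M$ with probability at most $0.08$. The required set exists with
probability at least $0.72-0.08>1/2$.
\end{proof}

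For a phase $P$, let $m_P$ be the size of its last stage, or $0$ if it has no
stage.

\begin{lemma}\label{lem:cost}
The expected cost of \Hole is $O(jL)\cdot\sum_Pm_P$.
\end{lemma}

\begin{proof}
The relaxed algorithm bypasses a request only at an insertion or when the
request touches $A$. It fetches an item only when the item is inserted into $W$
or leaves $A$. We bound the costs of trials and insertions separately.

\emph{Trials.} In one trial, at most $8M$ stage requests touch $A$. Each of the
$M$ items leaves $A$ at most once, counting those released when the trial ends.
So a trial costs at most $9M$.

Fix a round that starts at time $s$. Let $t\ge s$ be the last time in the round
with $F_t^*\ge F_s^*-\varepsilon$. Only the stage requests $s+1,\dots,t$ can
trigger a further trial in this round. These requests are determined by the
input, so the trials can be viewed as reading a sequence of independent samples
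from $\mu$ that is also independent of them. Suppose that a trial draws a
candidate containing a set $S$ as in Lemma~\ref{lem:key}. Up to time $t$, the
counters in $S$ increase at most $2M$ times, so at most $M/4$ items of $S$ leave
$A$. Hence $|A|\ge M/4=2m$, and this trial is the last of the round.

By Lemma~\ref{lem:key}, a round therefore has at most two trials in expectation.
By Lemma~\ref{lem:range}, the trials of a stage of size $m$ have expected cost
at most $18M(250jL+1)=O(jLm)$. The stage sizes in a phase $P$ sum to at most
$2m_P$.

\emph{Insertions.} An insertion costs at most $2$. The number of insertions
equals the number of items removed in cleanups plus the final value of $|W|-k$.
That final value is at most $2m_P$ for the last phase $P$.

A cleanup in a small stage removes fewer than $m$ items of $W\setminus V$ and
$\max\{|B|,m\}\le8m$ items of $V$. A cleanup in a large stage removes $k+m$
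items. In a large stage $j<\sqrt{\ell/L}$, so the definition of $j$ forces
$j\ge k^{1/4}/\sqrt L$. Since also $j^3L<M$, we get
\[
k\le j^4L^2<jL\cdot M=8jLm .
\]
In both cases, the cleanup of phase $P$ removes at most $9jLm_P$ items.
\end{proof}

\subsection{A Lower Bound for the Offline Optimum and Bounding the Ratio}

We first show that the cap removed by a cleanup contains most of every cap that
was rarely touched.

\begin{lemma}\label{lem:cleanup}
Suppose that a cleanup selects $B$ after $t$ stage requests. Then every cap $Q$
of $V$ satisfies $f_t(Q)\ge\min\{|Q\setminus B|,M\}$.
\end{lemma}

\begin{proof}
In a large stage $Q\setminus B$ is empty. So let the stage be small, and suppose
that $f_t(Q)<|Q\setminus B|$. Then $B\cup Q$ is a cap that strictly contains
$B$, and
\[
f_t(B\cup Q)\le f_t(B)+f_t(Q)\le|B\cup Q|.
\]
By the maximality of $B$, we must have $|B\cup Q|\ge M$. So $B\cup Q$ contains a
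candidate. In particular the stage has candidates, and the cleanup was caused by
$F_t^*\le-3jL$. Lemma~\ref{lem:range} now gives
$2M\le f_t(B\cup Q)\le M+f_t(Q)$.
\end{proof}

\begin{lemma}\label{lem:opt}
$\sum_Pm_P\le2\cdot\OPT$.
\end{lemma}

\begin{proof}
On each request we let \OPT act first. Let $K$ be its current cache, and let
$\Lambda=|W\setminus K|$. Initially $\Lambda=0$. It can increase, by one, in two
ways. Either \OPT evicts an item, or we insert an item of $T(v)\setminus K$, in
which case \OPT bypasses the request $v$. Since \OPT starts with a full cache,
it makes no more evictions than fetches. So the total increase of $\Lambda$ is
at most \OPT.

For a phase $P$ that ends with a cleanup, let $e_P$ be the decrease of $\Lambda$
in that cleanup. Then
\begin{equation}\label{eq:lambda}
\sum_Pe_P+\Lambda_{\mathrm{final}}\le\OPT .
\end{equation}
Consider the last stage of such a phase. Let $a_P$ and $b_P$ be the numbers of
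fetches and bypasses of \OPT after this stage starts and up to the cleanup. Let
$Q$ be the set of items of $V$ that are outside $K$ throughout this period. It
is a cap of $V$, since a union of closed caches is closed. As $|V|=k+m_P$, we
have $|Q|\ge m_P-a_P$.

\OPT bypasses every stage request that touches $Q$. Hence
$b_P\ge\min\{|Q\setminus B|,M\}$ by Lemma~\ref{lem:cleanup}. The cleanup removes
$B$ from $W$, so $e_P\ge|Q\cap B|$. Together,
\[
a_P+b_P+e_P\ge\min\{a_P+|Q|,\,M\}\ge m_P .
\]
If the last phase $P$ has no cleanup, then $m_P\le(|W|-k)^+\le
\Lambda_{\mathrm{final}}$. The periods of different phases are disjoint, so
$\sum_P(a_P+b_P)\le\OPT$. Adding \eqref{eq:lambda} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:bypass}
With bypassing at unit cost, on every dependency graph of width $\ell$, \Hole is
\[
O\Big(\min\{k^{1/4},\ell^{1/2}\}\cdot\sqrt{H_{\min\{k,\ell\}}}\Big)\text{-competitive}
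\]
against the oblivious adversary. The hidden constant is absolute.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:closure}, \ref{lem:cost} and~\ref{lem:opt}, the ratio is
$O(jL)$. We have $jL\le\min\{k^{1/4},\ell^{1/2}\}\sqrt L+L$. The second term is
at most a constant times the first, because
$\sqrt L=O(\min\{k,\ell\}^{1/4})$.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:concl}

Without bypassing, the worst-case randomized ratio over graphs of width
$\ell\ge2$ is exactly $H_{\min\{k,\ell-1\}}$. With bypassing, the ratio is
$O(k^{1/4}\sqrt{\log k})$ and also $O(\sqrt{\ell\log\ell})$, and its true order
remains open. \Hole optimizes over distributions on a possibly exponential
number of caps. It would be useful to know whether a polynomial-time algorithm
can achieve a similar ratio, and whether either theorem extends to items with
different fetch costs.

\end{document}
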